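# QuEst from Binomial Variances: A Short Proof of the Central Limit Theorem for Quantile-Based Distributional Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The QuEst estimator of Deng et al. (2025) combines observed data with model predictions to estimate weighted averages of quantiles, such as CVaR. Its confidence intervals rest on a central limit theorem whose original proof uses the projection theory of L-statistics. We give a self-contained proof of about a page, in which every error term is controlled by the variance of a binomial variable. Smooth and discontinuous weights are handled by the same inequality. No uniform bound on the empirical CDF is needed, and neither is the Bahadur representation. We cover all three classes of weights in the original theorem. For discontinuous weights we add a uniqueness condition on the quantiles at the jumps, without which the statement is false.

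## 1 Introduction

When reliable measurements are costly and model predictions are cheap, it is natural to use both. Prediction-powered inference (Angelopoulos et al., 2023) does so by computing an estimate from predictions and correcting it on a small labeled sample. Deng et al. (2025) carry this idea over to tail averages and other quantile-based measures. Their main theorem, stated in their Section 3.2, gives the limiting normal law of the resulting estimator, QuEst.

The difficulty is that QuEst is built from order statistics. Existing arguments compare these with an i.i.d. sum by projection, or by controlling the empirical CDF at all points at once, or by treating each jump of the weight separately. We take the expectation of the error first, which leaves a question about one binomial variable at a time.

Our contributions are as follows:

- We prove the QuEst central limit theorem from Fubini's theorem, dominated convergence, Chebyshev's inequality, Slutsky's lemma and the i.i.d. central limit theorem. **The entire proof is Appendices A.1 and A.2.**
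- We state the regularity conditions explicitly, and show by examples that the conditions at the jumps and at the endpoints cannot be dropped.
- We obtain the multidimensional and data-tuned versions from the same lemma.

## 2 Background and Related Work

For a CDF $G$, let $G^{-1}(p)=\inf\{x:G(x)\ge p\}$. For $0<p<1$,

$$G^{-1}(p)\le x\iff p\le G(x).\tag{1}$$

**Definition 1 (Quantile-based distributional measure).** For a weight $\psi$ on $[0,1]$, set
$$Q_\psi(G)=\int_0^1\psi(p)\,G^{-1}(p)\,dp .$$

The weight $\psi=1$ gives the mean. Normalized indicators of $[\beta,1]$ and $[\beta_1,\beta_2]$ give CVaR and Interval VaR. The Dirac weight $\delta_\beta$ gives the quantile $G^{-1}(\beta)$. Deng et al. take $\psi\ge0$ with total mass one, but we need neither restriction.

The one-sample limit theorems for these functionals are classical (Stigler, 1974; Serfling, 1980). Deng et al. start from Theorem 22.3 of van der Vaart (1998), which is proved by projection. They add a bias expansion, a smoothing step for jumps, and the limit theorem for a sample quantile. They then return to the projection argument to handle the dependence between observed and imputed values.

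Shorter proofs can be assembled from the literature. Boos (1979) differentiates $Q_\psi$ with respect to supremum-type norms, which then requires a bound on the empirical CDF in such a norm. The most elementary route we know splits a bounded weight into a Lipschitz part and finitely many steps, and uses three arguments:

| Part of the weight | Existing argument | This paper |
|---|---|---|
| Lipschitz | Mean of a quadratic remainder (Serfling, 1980, §8.2.4; compare Beare and Kaji, 2026, Prop. 2.6) | Inequality (4) |
| Steps | An integrated-quantile remainder bound, consistency of sample quantiles, and the Kolmogorov–Smirnov bound (Gribkova et al., 2025, §3) | The same inequality, with no splitting |
| Dirac | The Bahadur representation, as proved by Ghosh (1971) | Relation (1) and one variance |

Wei and Zitikis (2023, Cor. 3.3) avoid the Kolmogorov–Smirnov bound for a step when the CDF is continuous at the corresponding quantile. Our argument also allows an atom there, and it uses no property of sample quantiles beyond (1).

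We borrow several ingredients. Identity (5) below is the starting point of Boos and Serfling, and the covariance formula (6) goes back to Hoeffding. Inverting a quantile event by (1) is the textbook device (Serfling, 1980, §2.3.3), and the variance bound in A.1.2 is the one Ghosh uses.

The simplification lies in two steps. First, we apply dominated convergence to the *expected* remainder, so jumps need no separate treatment. Second, we compare the statistic with an i.i.d. sum only at a fixed threshold, which is enough for joint convergence.

## 3 A Central Limit Theorem for QuEst

We first fix the notation and hypotheses. We then state the theorem and the lemma behind it, and finish with the multidimensional version.

### 3.1 Setup

Let $(M_i,\tilde M_i)$, $i\le n$, be i.i.d. copies of a pair $(M,\tilde M)$ of observed and imputed metric values. Its joint CDF is $H$ and its marginals are $F$ and $\tilde F$. An independent unlabeled sample supplies $N$ more i.i.d. values from $\tilde F$. The three empirical CDFs are $F_n$, $\tilde F_n$ and $\tilde F^u_N$. The QuEst estimator is

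$$\hat Q_\psi(\lambda)=\lambda Q_\psi(\tilde F^u_N)+Q_\psi(F_n)-\lambda Q_\psi(\tilde F_n).$$

**Definition 2 (Regular pair).** We call $(\psi,F)$ *regular* if one of the following holds.

**(A)** $F$ has a finite second moment. The function $\psi:[0,1]\to\mathbb R$ is bounded and measurable, is Lipschitz near $0$ and near $1$, and is continuous at the point $F(x)$ for Lebesgue-almost every $x$.

**(B)** $\psi=\delta_\beta$ with $0<\beta<1$, and $F$ has a derivative $f\in(0,\infty)$ at $q=F^{-1}(\beta)$.

The appendix of Deng et al. assumes a finite second moment and lists three classes of weights. They fit Definition 2 as follows.

1. *Smooth weights.* If $\psi$ is twice continuously differentiable on $[0,1]$, then (A) holds for every $F$ with a finite second moment.
2. *Weights that are smooth apart from finitely many jumps.* Here (A) holds exactly when $F$ does not equal a jump location on an interval of positive length. Equivalently, the quantile at each jump is unique. The original statement omits this condition and is false without it (Example 1).
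3. *Dirac weights with a positive smooth density.* These satisfy (B), which asks for no moments and only one derivative at one point.

We read smoothness as holding up to the endpoints $0$ and $1$, as the Taylor bound of Deng et al. requires. Sections 4 and 5 treat the looser reading.

Put $\nu(dx)=\psi(F(x))\,dx$ in case (A). In case (B) put $\nu=\delta_q/f$, which is the meaning Deng et al. give to $\delta_\beta(F(x))\,dx$. Define $\tilde\nu$ from $\tilde F$ in the same way. Their variance and covariance functionals are

$$\begin{aligned}
\sigma^2_\psi(F)&=\iint\big(F(x\wedge y)-F(x)F(y)\big)\,\nu(dx)\,\nu(dy),\\
\eta_\psi(F,\tilde F)&=\iint\big(H(x,y)-F(x)\tilde F(y)\big)\,\nu(dx)\,\tilde\nu(dy).
\end{aligned}\tag{2}$$

### 3.2 Methods

**Theorem 1.** *Let $(\psi,F)$ and $(\psi,\tilde F)$ be regular, and fix $\lambda\in\mathbb R$. If $n\to\infty$ and $n/N\to r\in[0,\infty)$, then*
$$\sqrt n\big(\hat Q_\psi(\lambda)-Q_\psi(F)\big)\to_D\mathcal N(0,\rho^2),$$
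*where*
$$\rho^2=\lambda^2(1+r)\,\sigma^2_\psi(\tilde F)+\sigma^2_\psi(F)-2\lambda\,\eta_\psi(F,\tilde F).$$

To prove this, define the score $h(z)=\int\big(F(x)-\mathbf 1\{z\le x\}\big)\,\nu(dx)$. We compare the one-sample error $T_n$ with the i.i.d. sum $Z_n$:

$$T_n=\sqrt n\big(Q_\psi(F_n)-Q_\psi(F)\big),\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n h(M_i)=\sqrt n\int(F-F_n)\,d\nu.\tag{3}$$

**Lemma 2.** *Let $(\psi,F)$ be regular. For each fixed $t\in\mathbb R$ there are random variables $e_n(t)\to_P0$ such that*
$$T_n\le t\iff Z_n+e_n(t)\le t .$$

Since this is an identity of events, it can be intersected across samples, however they depend on one another. The joint CDF of several errors $T_n$ is therefore a joint CDF of slightly perturbed i.i.d. sums, and Theorem 1 follows.

### 3.3 Multidimensional QuEst and Selecting $\lambda$

Let $\psi_1,\dots,\psi_k$ each form a regular pair with $F$, and let $\phi_1,\dots,\phi_d$ each form a regular pair with $\tilde F$. Write $\mathbf Q_\psi,\mathbf Q_\phi$ for the vectors of measures and $\mathbf h,\tilde{\mathbf h}$ for the vectors of scores. For a random $k\times d$ matrix $\hat\Lambda$, set
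$$\hat{\mathbf Q}=\mathbf Q_\psi(F_n)+\hat\Lambda\big(\mathbf Q_\phi(\tilde F^u_N)-\mathbf Q_\phi(\tilde F_n)\big).$$

**Corollary 3.** *If $n/N\to r<\infty$ and $\hat\Lambda\to_P\Lambda$ for a constant matrix $\Lambda$, then $\sqrt n\big(\hat{\mathbf Q}-\mathbf Q_\psi(F)\big)\to_D\mathcal N(0,V)$, where*
$$V=\operatorname{Cov}\big(\mathbf h(M)-\Lambda\tilde{\mathbf h}(\tilde M)\big)+r\operatorname{Cov}\big(\Lambda\tilde{\mathbf h}(\tilde M)\big).$$
*If all the pairs satisfy (A), every covariance of two scores is consistently estimated by putting empirical CDFs into the corresponding integral (2).*

Diagonal $\hat\Lambda$ with $\phi_j=\psi_j$ gives multidimensional QuEst, and $k=1$ gives the optimized-weight estimator of Deng et al. Under (A), their choice
$$\hat\lambda=\frac{\eta_\psi(F_n,\tilde F_n)}{(1+n/N)\,\sigma_\psi^2(\tilde F^u_N)}$$
converges in probability when $\sigma^2_\psi(\tilde F)>0$, and plug-in studentization is valid when $V$ is nonsingular. Under (B), tuning and studentization also need consistent estimates of the densities at the quantiles.

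## 4 Examples

Both examples take $\lambda=0$, so that the normalized QuEst error is $T_n$.

**Example 1 (A non-unique quantile at a jump).** Let $M$ be Bernoulli$(1/2)$ and let $\psi=2\cdot\mathbf 1_{[1/2,1]}$, the CVaR weight at level $1/2$. Then $Q_\psi(F)=1$ and $Q_\psi(F_n)=\min(1,2\bar M_n)$, where $\bar M_n$ is the sample mean. Hence
$$T_n\to_D\min(0,W),\qquad W\sim\mathcal N(0,1),$$
which is not normal. Theorem 1 holds for this $F$ and every smooth weight, so smoothing alone cannot establish the discontinuous case. Stigler (1973) identified this obstruction for trimmed means.

**Example 2 (Oscillation at an endpoint).** There are a bounded positive weight of mass one, infinitely differentiable on $(0,1]$, and a law $F$ with a finite second moment for which $T_n$ is not even tight. The pair satisfies all of (A) except the Lipschitz condition at $0$. So the theorem is false if smoothness is required only on the open interval. The construction is in Appendix A.4.

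## 5 Extension: Generalizing $\psi$

Example 2 shows that some condition is needed at the endpoints. The Lipschitz condition enters our proof only through the dominating function, so it is easy to relax.

**Proposition 4.** *Theorem 1, Lemma 2 and Corollary 3 remain true if the Lipschitz requirement in (A) is replaced by either of the following:*

1. *$\psi$ is Hölder continuous, with some exponent $\alpha\in(0,1]$, near $0$ and near $1$;*
2. *$\int\sqrt{F(1-F)}\,dx<\infty$.*

The second condition is the one Stigler (1974) uses for centering at $Q_\psi(F)$. It holds whenever $\mathbb E|M|^{2+\delta}<\infty$ for some $\delta>0$. In particular, a bounded metric needs no endpoint smoothness at all.

## 6 Conclusion

The QuEst central limit theorem follows from the binomial variance formula and the ordinary central limit theorem. For bounded weights the variance bound is integrated over the line, and for a Dirac weight it is applied to one short interval. With discrete metrics, the condition to check in practice is that no jump of the weight falls at a value taken by the CDF.

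## Appendix A: Theory Results

### A.1 Comparing $Q_\psi(F_n)$ with an i.i.d. Sum: Proof of Lemma 2

#### A.1.1 Bounded $\psi$, with or without jumps

Assume (A) and let $B=\sup|\psi|$. For $p\in[0,1]$, let $v=p(1-p)$ and $U\sim\mathrm{Bin}(n,p)/n$, and define
$$g_n(p)=\sqrt n\;\mathbb E\left|\int_U^p\big(\psi(s)-\psi(p)\big)\,ds\right|.$$
Since $\mathbb E(U-p)^2=v/n$, and hence $\mathbb E|U-p|\le\sqrt{v/n}$, for any $\varepsilon,K\ge0$ we have

$$|\psi(s)-\psi(p)|\le\varepsilon+K|s-p|\ \text{ for all }s\quad\Longrightarrow\quad g_n(p)\le\varepsilon\sqrt v+\frac{Kv}{\sqrt n}.\tag{4}$$

*Convergence.* If $\psi$ is continuous at $p$, then, as $\psi$ is bounded, every $\varepsilon>0$ admits some $K$ in (4). So $g_n(p)\to0$.

*Domination.* Choose $a\in(0,1/4)$ and $C\ge2B/a$ such that $\psi$ is $C$-Lipschitz on $[0,2a]$ and on $[1-2a,1]$.

- For $p\notin[a,1-a]$, use (4) with $(\varepsilon,K)=(0,C)$. Its hypothesis holds by the Lipschitz bound when $|s-p|\le a$, and because $2B\le Ca$ otherwise.
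- For $p\in[a,1-a]$, use (4) with $(\varepsilon,K)=(2B,0)$, and note that $2B\le Ca\le C\sqrt v$.

In both cases $g_n(p)\le C\,p(1-p)$.

*Integration.* By (1),
$$F_n^{-1}(s)-F^{-1}(s)=\int\big(\mathbf 1\{s\le F(x)\}-\mathbf 1\{s\le F_n(x)\}\big)\,dx.$$
Multiply by $\psi(s)$ and integrate over $s$. Fubini's theorem applies because $\int_0^1|F_n^{-1}-F^{-1}|<\infty$, and gives

$$Q_\psi(F_n)-Q_\psi(F)=\int\!\!\int_{F_n(x)}^{F(x)}\psi(s)\,ds\,dx.\tag{5}$$

By (3), $Z_n/\sqrt n$ is the same double integral with $\psi(F(x))$ in place of $\psi(s)$. Since $nF_n(x)\sim\mathrm{Bin}(n,F(x))$,
$$\mathbb E|T_n-Z_n|\le\int g_n(F(x))\,dx .$$
The integrand tends to zero for almost every $x$. It is at most $CF(1-F)$, and $\int F(1-F)\,dx\le\mathbb E|M|$. Dominated convergence gives $\mathbb E|T_n-Z_n|\to0$. Take $e_n(t)=T_n-Z_n$. ∎

#### A.1.2 Dirac $\psi$

Assume (B). Then $F(q)=\beta$, so $Z_n=\sqrt n\,(\beta-F_n(q))/f$. Put $x_n=q+t/\sqrt n$ and $D_n=\sqrt n\,(F_n(x_n)-F_n(q))/f$. By (1),
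$$T_n\le t\iff\beta\le F_n(x_n)\iff Z_n\le D_n .$$
Up to sign, $n(F_n(x_n)-F_n(q))$ is binomial. Therefore
$$\mathbb ED_n=\frac{\sqrt n\,(F(x_n)-F(q))}{f}\to t,\qquad\operatorname{Var}D_n\le\frac{|F(x_n)-F(q)|}{f^2}\to0 .$$
By Chebyshev's inequality $D_n\to_Pt$. Take $e_n(t)=t-D_n$. ∎

### A.2 Asymptotic Normality of $\hat Q_\psi(\lambda)$: Proof of Theorem 1

The integral $\int|F(x)-\mathbf 1\{M\le x\}|\,|\nu|(dx)$ is at most $B(|M|+\mathbb E|M|)$ under (A) and at most $1/f$ under (B). In both cases it is square integrable, and the same holds for $\tilde M$. Writing $\tilde h$ for the score of $(\psi,\tilde F)$, Fubini's theorem gives $\mathbb Eh(M)=\mathbb E\tilde h(\tilde M)=0$ and

$$\mathbb E\,h(M)^2=\sigma^2_\psi(F),\qquad\mathbb E\,\tilde h(\tilde M)^2=\sigma^2_\psi(\tilde F),\qquad\mathbb E\,h(M)\tilde h(\tilde M)=\eta_\psi(F,\tilde F).\tag{6}$$

Let $\mathbf T,\mathbf Z\in\mathbb R^3$ collect the quantities (3) for $F_n$, $\tilde F_n$ and $\tilde F^u_N$, each normalized by its own sample size. Note that $N\to\infty$. By the i.i.d. central limit theorem and the independence of the unlabeled sample, $\mathbf Z\to_D\mathbf G$, a centered Gaussian vector. Here $(G_1,G_2)$ has the covariances (6), and $G_3$ is an independent copy of $G_2$.

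Fix a continuity point $\mathbf t$ of the CDF of $\mathbf G$. Lemma 2 in each coordinate, followed by Slutsky's lemma, gives
$$\mathbb P(\mathbf T\le\mathbf t)=\mathbb P\big(\mathbf Z+\mathbf e(\mathbf t)\le\mathbf t\big)\to\mathbb P(\mathbf G\le\mathbf t).$$
Thus $\mathbf T\to_D\mathbf G$, and
$$\sqrt n\big(\hat Q_\psi(\lambda)-Q_\psi(F)\big)=\big(1,\,-\lambda,\,\lambda\sqrt{n/N}\big)\cdot\mathbf T\;\to_D\;G_1-\lambda G_2+\lambda\sqrt r\,G_3 .$$
The limit is centered normal with variance $\rho^2$. ∎

This completes the proof of the main theorem. The remaining subsections prove the supplementary results.

### A.3 Multidimensional QuEst: Proof of Corollary 3

Run A.2 with $k+2d$ coordinates, grouped by sample into blocks $\mathbf T_1,\mathbf T_2,\mathbf T_3$. The normalized error is $\mathbf T_1-\hat\Lambda\mathbf T_2+\sqrt{n/N}\,\hat\Lambda\mathbf T_3$, so Slutsky's lemma gives the stated limit.

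For consistency, assume (A). The score $h$ differs by a constant from $b(z)=\int_0^z\psi(F(x))\,dx$. Define $b_n$ in the same way from $F_n$. Identity (6) used only bounded weights and finite second moments, so it holds for the empirical law, and for two different weights. Each plug-in integral is therefore a sample covariance of two functions of the form $b_n$. For every $R>0$,
$$\frac1n\sum_{i=1}^n(b_n-b)^2(M_i)\le\left(\int_{-R}^R|\psi(F_n)-\psi(F)|\,dx\right)^2+\frac{4B^2}{n}\sum_{i=1}^nM_i^2\,\mathbf 1\{|M_i|>R\}.$$
The integral tends to zero in mean by bounded convergence, since $\psi(F_n(x))\to_P\psi(F(x))$ for almost every $x$. The mean of the last term does not depend on $n$ and tends to zero as $R\to\infty$. So the left side tends to zero in probability.

By Cauchy–Schwarz, replacing each $b_n$ by its $b$ changes the sample covariances by $o_P(1)$. The law of large numbers finishes the proof. ∎

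### A.4 Details of Example 2

*The weight.* Set $D(0)=0$ and
$$D(p)=\frac p3\left(\sqrt{\sin^2(\log p)+e^{-2/p}}-e^{-1/p}\right),\qquad0<p\le1 .$$
The bracket lies in $[0,1]$ and is within $e^{-1/p}$ of $|\sin\log p|$. Its derivative is at most $1/p+2e^{-1/p}/p^2$ in absolute value, so $|D'|\le(2+2/e)/3<1$. Let $\psi=1+D'$ on $(0,1]$ and $\psi(0)=1$. This weight is bounded, positive and smooth on $(0,1]$. It has mass one because $D(1)=0$.

*The distribution.* For $k\ge1$, put
$$p_k=e^{-\pi k},\qquad \ell_k=\frac1{k\sqrt{p_k}},\qquad s_k=\ell_1+\dots+\ell_k,$$
with $s_0=0$. Let $F=p_k$ on $[-s_k,-s_{k-1})$ and $F=1$ on $[0,\infty)$. Since $\ell_{k+1}\ge2\ell_k$, we have $s_k\le2\ell_k$. Thus $\mathbb EM^2\le\sum_kp_ks_k^2\le4\sum_kk^{-2}<\infty$.

*Failure of tightness.* Since $D(p_k)=0$, identity (5) gives
$$T_n=\sqrt n\,(\bar M_n-\mathbb EM)-\sum_{k\ge1}\frac{Y_{n,k}}k,\qquad Y_{n,k}=\sqrt{n/p_k}\;D\big(F_n(-s_k)\big)\ge0 .$$
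The first term is tight. Let $I_n=\{k:n^{-1/2}\le p_k\le1/(2\log n)\}$. Its indices run from order $\log\log n$ to order $\log n$, so $S_n=\sum_{k\in I_n}1/k\to\infty$.

Take any sequence $k=k(n)\in I_n$, and write $p=p_k$ and $U=F_n(-s_k)$. Since $p\to0$ and $np\to\infty$, we have $\sqrt{n/p}\,(U-p)\to_DW\sim\mathcal N(0,1)$ and $U/p\to_P1$. Hence
$$|\sin\log U|=|\sin\log(U/p)|=|U/p-1|\,(1+o_P(1)).$$
Also $\sqrt{n/p}\;Ue^{-1/U}\le2/\sqrt n$ when $0<U\le2p$. Together these give $Y_{n,k}\to_D|W|/3$.

The sequence $k(n)$ was arbitrary, so $\mathbb E\min(Y_{n,k},1)$ converges to a constant $c>0$ uniformly over $k\in I_n$. The average
$$A_n=\frac1{S_n}\sum_{k\in I_n}\frac{\min(Y_{n,k},1)}{k}$$
lies in $[0,1]$ and has mean tending to $c$. Therefore $\liminf\mathbb P(A_n\ge c/2)\ge c/2$. On that event $\sum_kY_{n,k}/k\ge cS_n/2\to\infty$, so $T_n$ is not tight. ∎

### A.5 Details of the Extension: Proof of Proposition 4

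Only the domination step of A.1.1 changes.

Under the first condition, choose $a\in(0,1/4)$ so that $\psi$ is Hölder on $[0,2a]$ and on $[1-2a,1]$. There is then a constant $C$ with $|\psi(s)-\psi(p)|\le C|s-p|^\alpha$ for all $s$ and all $p\notin[a,1-a]$. For such $p$, Jensen's inequality gives
$$g_n(p)\le C\sqrt n\;\mathbb E|U-p|^{1+\alpha}\le Cv^{(1+\alpha)/2}.$$
For $p\in[a,1-a]$, (4) gives $g_n(p)\le2B\sqrt v\le2Ba^{-\alpha}v^{(1+\alpha)/2}$. The function $(F(1-F))^{(1+\alpha)/2}$ is integrable because $F(x)(1-F(x))\le\min(1,\mathbb EM^2/x^2)$.

Under the second condition, (4) with $(\varepsilon,K)=(2B,0)$ gives the integrable bound $g_n(F)\le2B\sqrt{F(1-F)}$. ∎
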